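# A Short Proof of the Claim-Size Classification of Logic-Based Argumentation in Schaefer's Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logic-based argumentation, the problem ARG asks whether some consistent part of a knowledge-base entails a given claim. Mahmood, Meier, and Schmidt (AAAI 2021) classified its parameterized complexity, with the size of the claim as the parameter, for every finite language of nonempty Boolean relations. Their proof draws on the lattice of Boolean co-clones and on earlier classifications of argumentation, abduction, and implication. We give a short, elementary proof of the whole theorem that uses none of these. Our gadgets come from one observation on prime implicates, and a single formula in two variables eliminates Boolean constants from all reductions. The proof also shows that the para-NP-, para-coNP-, and para-$\Sigma_2^P$-complete cases are hard for a fixed claim consisting of one constraint. For strictly essentially positive or negative languages, it improves the upper bound from W[2] to W[1]. This bound is tight if the language is neither 0-valid nor 1-valid.

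## 1 Introduction

Argumentation is a way of drawing conclusions from information that may be contradictory. In its logic-based form [1], one is given a set $\Delta$ of formulas, the *knowledge-base*, and a formula $\alpha$, the *claim*. An *argument* consists of $\alpha$ together with a minimal consistent subset of $\Delta$ that entails it. The problem ARG is to decide whether an argument exists.

**Example 1.** Let $\Delta=\{x\land c,\ \neg x\land(c=q),\ y\land(c=q)\}$, and let the claim be $q$. The first and third formulas yield an argument. The first two also entail $q$, but only because they contradict each other.

ARG is $\Sigma_2^P$-complete [18]. Creignou, Egly, and Schmidt [7] determined its complexity in Schaefer's framework [19], where all formulas are conjunctions of constraints from a fixed language $\Gamma$. Mahmood, Meier, and Schmidt asked which of the hard cases become easier for small claims. Their main theorem [16, Thm. 19], restated below as Theorem 8, answers this in six items.

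The main obstacle to proving lower bounds is that gadgets with auxiliary variables can be used in the knowledge-base but not in the claim. The proof in [16] therefore constructs quantifier-free implementations of particular claims, such as $(x=y)\land t\land\neg f$. Which of them is available depends on $\Gamma$, and this leads to many cases.

We avoid these cases by allowing the constants 0 and 1 at first. The reductions for the theorem then need only the claim "false" or a claim that is a single variable. For the languages concerned, one constraint with constants expresses this claim. The constants are removed afterwards, in the same way for every language.

### Contributions

1. We prove all six items of the theorem. The only external results we use are the definitions and textbook facts at the start of Section 2. In particular, we do not assume Schaefer's dichotomy theorem. The table compares the two proofs.

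   | Part | Proof in [16] | Proof here |
   |---|---|---|
   | Tools | Table of co-clones, five implementation results (partly imported from [9, 15]), a transfer lemma | Lemmas 3–6 and 9, proved directly |
   | para-NP-hardness | Three lemmas, two with subcases | One reduction from SAT |
   | para-coNP-hardness | Four cases, using the classification of implication [21] | One reduction from unsatisfiability |
   | para-$\Sigma_2^P$-hardness | Reductions of [7], which rest on the classification of abduction [17] | One reduction from $\exists\forall$-SAT |
   | Membership in W[1], W[2] | Two reductions | One reduction, giving W[1] for both |

2. The three hardness results in the table hold for a fixed claim that is one constraint on at most two variables.
3. For strictly essentially positive or negative languages that are neither 0-valid nor 1-valid, we obtain W[1]-completeness (Corollary 14).

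### Related Work

Our comparisons and statement numbers refer to the arXiv version of [16]. We have not consulted the full text of the journal version, and we claim no priority over it for the two refinements.

Several ingredients have earlier sources. Lemma 4(2) is a version with constants of [16, Lem. 13]; see also [20, Lem. 3.5]. For a single relation, Dyer et al. [11, Thm. 17] prove a form of it with degree bounds by a longer argument. Lemma 5 is Schaefer's expressibility theorem [19]. Our proof of it follows the classical route through disequality and one-in-three [9, 19], and algebraic treatments appear in [2, 5]. The formula $B$ in Lemma 6 is the indicator problem of order one [14], which is the usual device for adding constants to a core [4]. Non-constant models were used for hardness proofs over 0-valid and 1-valid languages in [3, 8].

The chain of equalities in Lemma 10 is taken from [16]; we anchor it at a constant. Lemma 11 is the standard reduction for abduction and argumentation [12, 18]. Lemma 12 reuses the small-subset argument and the subset variables of [16, Lem. 26], but does without the long clauses that lead to W[2] there.

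## 2 Preliminaries

We write $\mathrm{Vars}(\varphi)$ for the set of variables of a formula $\varphi$. The *weight* of an assignment counts the variables that it sets to 1.

**Parameterized Complexity.** We use fpt-reductions and the classes $\mathrm{FPT}\subseteq \mathrm W[1]\subseteq \mathrm W[2]$ as in [10]. For a classical class $\mathcal C$, a parameterized problem $\Pi$ lies in para-$\mathcal C$ if there are a computable function $\pi$ and a language $L\in\mathcal C$ with $(x,k)\in\Pi\Leftrightarrow(x,\pi(k))\in L$ [13]. Thus $\Pi$ lies in para-$\mathcal C$ if its unparameterized version lies in $\mathcal C$. It is para-$\mathcal C$-hard if a $\mathcal C$-hard problem reduces in polynomial time to instances of $\Pi$ with bounded parameter.

**Proposition 2** (standard facts).

1. *Satisfiability of CNF formulas is NP-complete [6]. Deciding the truth of $\exists X\forall Y\,\psi$, for propositional $\psi$, is $\Sigma_2^P$-complete [22].*
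2. *Satisfiability is in P for Horn formulas, dual-Horn formulas, 2-CNF formulas, and linear systems over* GF(2) *(see [19]).*
3. *For fixed $d$, deciding whether a CNF formula with at most $d$ literals per clause has a model of weight exactly $k$ is in* W[1]. *Deciding whether a graph has a clique of size $k$ is* W[1]*-hard. In both problems the parameter is $k$ [10].*

**Logic-based Argumentation.** We call $\Phi\subseteq\Delta$ a *support* for $\alpha$ if $\Phi$ is consistent and $\Phi\models\alpha$. Every support contains a minimal one, so ARG asks whether a support exists.

### 2.1 Schaefer's Framework

A *constraint language* (CL) is a finite set $\Gamma$ of nonempty Boolean relations. A *constraint* is an expression $R(x_1,\dots,x_r)$ with $R\in\Gamma$, where variables may repeat. A *$\Gamma$-formula* is a conjunction of constraints. If the constants 0 and 1 may also occur as arguments, we speak of a *$\Gamma_c$-formula*.

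The problem $\mathrm{ARG}(\Gamma)$ is the restriction of ARG in which the claim and all members of $\Delta$ are $\Gamma$-formulas. With the size of the claim as the parameter, it is denoted $\text{p-ARG}(\Gamma,|\alpha|)$. Our proofs apply whether $|\alpha|$ is the length of $\alpha$ or its number of variables.

Excluding the empty relation is the convention of [7], and Theorem 8(2) needs it, as $\Gamma=\{\emptyset,=\}$ shows. Nothing is lost, since a formula that uses the empty relation can neither belong to a support nor have one.

For $c\in\{0,1\}$, the language $\Gamma$ is *$c$-valid* if all its relations contain $(c,\dots,c)$. It is *$\varepsilon$-valid* if it is 0-valid or 1-valid. Each of the following properties of $\Gamma$ means that every relation in $\Gamma$ is a conjunction of the stated kind:

- *Horn* (*dual-Horn*): clauses with at most one positive (negative) literal;
- *bijunctive*: clauses with at most two literals;
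- *affine*: linear equations over GF(2);
- *strictly essentially positive*, or *strictly ess.pos.*: literals and positive clauses;
- *strictly essentially negative*, or *strictly ess.neg.*: literals and negative clauses.

A language with one of the properties in the first three lines is called *Schaefer*.

A *definition* of a formula or relation $\psi$ is a $\Gamma_c$-formula $\hat\psi$ with $\psi\equiv\exists Z\,\hat\psi$, where $Z$ is a set of fresh auxiliary variables. If one exists, $\psi$ is *definable*. Definitions may use constants, but equality is not given for free. Definability is preserved by conjunction, by existential quantification, and by substituting variables or constants for variables.

A *prime implicate of $\Gamma$* is a non-tautological clause that is entailed by some $R(x_1,\dots,x_r)$, with $R\in\Gamma$ and distinct $x_i$, while no proper subclause is entailed by that constraint. Every relation is the conjunction of its prime implicates: take any CNF for it and shorten each clause for as long as it remains entailed.

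### 2.2 Technical Implementation Results

Fix a CL $\Gamma$. We start with the observation behind our gadgets.

**Lemma 3.** *Let $\ell_1,\dots,\ell_s$ be some of the literals of a prime implicate of $\Gamma$. There is a definable relation on their variables that is false if none of $\ell_1,\dots,\ell_s$ is true, and true if exactly one of them is true.*

*Proof.* Let $C$ be the prime implicate and $R(x_1,\dots,x_r)$ its constraint. In this constraint, substitute constants that falsify the other literals of $C$, and existentially quantify the variables outside $C$. The first property holds because $R\models C$. By primality, for each $i\le s$ some model of $R$ falsifies all literals of $C$ other than $\ell_i$. This model must satisfy $\ell_i$, which gives the second property. ∎

**Lemma 4.**

1. *If some prime implicate of $\Gamma$ contains two positive literals and some prime implicate contains two negative literals, then $x\ne y$ is definable.*
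2. *If $\Gamma$ is neither strictly ess.pos. nor strictly ess.neg., then $x=y$ is definable.*

*Proof.* (1) Lemma 3 gives two binary relations that both contain 01 and 10. One omits 00 and the other omits 11, so their conjunction is $x\neq y$.

(2) Suppose that some prime implicate contains literals $\neg x$ and $y$. Lemma 3 gives a relation $P$ with $00,11\in P$ and $10\notin P$. Then $P(x,y)\land P(y,x)$ is $x=y$.

Otherwise, every prime implicate is positive or negative. As $\Gamma$ is not strictly ess.pos., one of them contains two negative literals. Dually, one contains two positive literals. By (1), we can define $x=y$ as $\exists z\,(x\ne z\land z\ne y)$. ∎

**Lemma 5** (Schaefer [19]). *If $\Gamma$ is not Schaefer, then every propositional formula has a definition, and one can be computed in polynomial time.*

*Proof.* Since $\Gamma$ is neither Horn nor dual-Horn, Lemma 4(1) applies. So $\neq$ is definable, and we may negate arguments of definable relations. Since $\Gamma$ is not bijunctive, it has a prime implicate with at least three literals. After negating arguments, Lemma 3 gives a definable relation $S$ with
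$$100,\,010,\,001\in S,\qquad 000\notin S.$$

Take a non-affine relation in $\Gamma$ and negate arguments so that the resulting relation $R$ contains the zero tuple. Then $R$ is not a linear subspace, so there are $a,b\in R$ with $a\oplus b\notin R$. Define $M(x,y,z)$ by putting $0$, $x$, $y$, or $\neg z$ into position $i$ of $R$ according as $a_ib_i$ is 00, 10, 01, or 11. The assignments 100, 010, 001, and 111 produce $a$, $b$, the zero tuple, and $a\oplus b$, respectively. Hence
$$100,\,010,\,001\in M,\qquad 111\notin M.$$

Let $N$ be the conjunction of the three cyclic shifts of $S\land M$. It contains all tuples of weight one, neither 000 nor 111, and either all or none of the tuples of weight two. If it contains all of them, conjoin $N(x,y,1)\land N(y,z,1)\land N(x,z,1)$ to remove exactly these. In either case we have defined the integer equation $x+y+z=1$.

Negating an argument gives the integer equation $x=z+u$. Now
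$$(z=x\cdot y)\ \equiv\ \exists u,v,w\ \big((x=z+u)\land(y=z+v)\land(u+v+w=1)\big).$$
Indeed, $z=1$ is possible on the right exactly if $x=y=1$, and $z=0$ exactly if $x+y\le1$.

Thus AND gates and NOT gates are definable. Write the given formula as a circuit over these gates, introduce an auxiliary variable for each gate, conjoin the definitions of the gates, and require the output to be $\neq0$. ∎

We now remove the constants. Reserve two variables $f$ and $t$. For a $\Gamma_c$-formula $\varphi$ not containing them, let $\varphi^*$ be the $\Gamma$-formula obtained by writing $f$ for 0 and $t$ for 1. Put
$$B(f,t)\ :=\ \bigwedge_{R\in\Gamma}\ \bigwedge_{a\in R}R(a)^*.$$

**Lemma 6.** *Let $\varphi$ and $\alpha$ be $\Gamma_c$-formulas not containing $f$ or $t$.*

1. *$B(0,1)$ is true, and $B(c,c)$ is true if and only if $\Gamma$ is $c$-valid.*
2. *$\varphi$ is satisfiable if and only if $B\land\varphi^*$ has a model with $f\ne t$.*
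3. *$\varphi\models\alpha$ if and only if every model of $B\land\varphi^*$ with $f\ne t$ satisfies $\alpha^*$.*

*Proof.* The conjuncts of $B(0,1)$ are the true statements $R(a)$ with $a\in R$. The conjuncts of $B(c,c)$ are the statements $R(c,\dots,c)$ for $R\in\Gamma$. This proves (1).

Items (2) and (3) clearly hold with $(f,t)=(0,1)$ in place of $f\ne t$. If $B(1,0)$ is false, there are no other models to consider. If $B(1,0)$ is true, then every relation of $\Gamma$ is closed under complementing all coordinates. Complementing an assignment then preserves the truth value of every $\Gamma$-formula and turns $(f,t)=(1,0)$ into $(0,1)$. ∎

### 2.3 Parameterized Implication Problem

The next lemma gives the lower bound of [16, Lem. 18]. The reduction given there starts from unsatisfiability of $\Gamma$-formulas, which is trivial when $\Gamma$ is $\varepsilon$-valid. The proof below covers that case too.

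**Lemma 7.** *If $\Gamma$ is not Schaefer, then there is a constraint $\beta$ on at most two variables such that it is coNP-hard to decide whether a given $\Gamma$-formula entails $\beta$.*

*Proof.* Full relations are Horn, so there are $R\in\Gamma$ and a tuple $b\notin R$. Put $\beta:=R(b)^*$. Given a CNF formula $\psi$, compute a definition $\varphi$ of it by Lemma 5.

Since $R(b)$ is false, $\psi$ is unsatisfiable if and only if $\varphi\models R(b)$. By Lemma 6(3), this means that all models of $B\land\varphi^*$ with $f\ne t$ satisfy $\beta$. A model with $f=t=c$ satisfies $\beta$ in any case, because its existence makes $\Gamma$ $c$-valid by Lemma 6(1). Hence $\psi$ is unsatisfiable if and only if $B\land\varphi^*\models\beta$. ∎

## 3 Parameter: Size of the Claim $\alpha$

The following is [16, Thm. 19], with a stronger fourth item and with the last sentence added.

**Theorem 8.** *Let $\Gamma$ be a CL, and let $\Pi=\text{p-ARG}(\Gamma,|\alpha|)$.*

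1. *If $\Gamma$ is Schaefer and $\varepsilon$-valid, then $\Pi\in\mathrm{FPT}$.*
2. *If $\Gamma$ is Schaefer, but not $\varepsilon$-valid, not strictly ess.pos., and not strictly ess.neg., then $\Pi$ is para-NP-complete.*
3. *If $\Gamma$ is both strictly ess.pos. and strictly ess.neg., then $\Pi\in\mathrm W[1]$.*
4. *If $\Gamma$ is strictly ess.pos. or strictly ess.neg., then $\Pi\in\mathrm W[1]\subseteq\mathrm W[2]$.*
5. *If $\Gamma$ is $\varepsilon$-valid but not Schaefer, then $\Pi$ is para-coNP-complete.*
6. *If $\Gamma$ is neither $\varepsilon$-valid nor Schaefer, then $\Pi$ is para-$\Sigma_2^P$-complete.*

*In (2), (5), and (6), hardness holds for a fixed claim that depends only on $\Gamma$ and is one constraint on at most two variables.*

*Proof.* We begin with the upper bounds. One can guess $\Phi\subseteq\Delta$ and test consistency and entailment with an NP oracle, so $\mathrm{ARG}(\Gamma)\in\Sigma_2^P$. If $\Gamma$ is $\varepsilon$-valid, then $\Delta$ is consistent. The question is then whether $\Delta\models\alpha$, which is in coNP.

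If $\Gamma$ is Schaefer, both tests take polynomial time by Proposition 2(2). For entailment, write $\alpha$ in CNF, one constraint at a time, and check that $\Phi\cup\{\neg C\}$ is inconsistent for each clause $C$. Here $\neg C$ is a conjunction of literals, and literals belong to all four tractable classes. So $\mathrm{ARG}(\Gamma)$ is in NP, and it is in P if $\Gamma$ is also $\varepsilon$-valid. This proves (1) and membership in (2), (5), and (6).

Hardness in (5) is Lemma 7, since for $\varepsilon$-valid $\Gamma$ the instance $(\{\varphi\},\beta)$ has a support exactly if $\varphi\models\beta$. Hardness in (2) and (6) is shown in Lemmas 10 and 11. Items (3) and (4) follow from Lemma 12. ∎

The remaining lower bounds share one translation into $\Gamma$-formulas. The theorem needs it only for $k=1$.

**Lemma 9.** *Let $\Gamma$ be a CL that is not $\varepsilon$-valid. Suppose we are given variables $q_1,\dots,q_k$ with $k\ge1$, a set $\Delta$ of formulas, and a definition $\hat\delta$ of each $\delta\in\Delta$. In polynomial time one can compute an instance $(\Delta',\alpha')$ of $\mathrm{ARG}(\Gamma)$ that has a support if and only if $(\Delta,\,q_1\land\dots\land q_k)$ has one. The claim $\alpha'$ is independent of $\Delta$ and consists of $k$ constraints over $f,q_1,\dots,q_k$.*

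*Proof.* Choose $R\in\Gamma$ that omits the zero tuple, and choose $a\in R$. Let $T(x)$ be $R(a)$ with every 1 replaced by $x$. Then $T(x)\equiv x$, so $\alpha:=T(q_1)\land\dots\land T(q_k)$ is equivalent to the given claim. Rename the auxiliary variables so that they are fresh and no two definitions share one, and put
$$\Delta':=\{\,B\land\hat\delta^*\mid\delta\in\Delta\,\},\qquad\alpha':=\alpha^*.$$

Let $\Phi\subseteq\Delta$ be nonempty. Then $\varphi:=\bigwedge_{\delta\in\Phi}\hat\delta$ is a definition of $\bigwedge\Phi$. Hence $\Phi$ is a support for $\alpha$ if and only if $\varphi$ is satisfiable and entails $\alpha$. By Lemma 6(1), all models of $B$ have $f\ne t$. So by Lemma 6(2) and (3), the condition says that $B\land\varphi^*$ is satisfiable and entails $\alpha'$. In other words, the image of $\Phi$ in $\Delta'$ is a support for $\alpha'$.

Every nonempty subset of $\Delta'$ is such an image. The empty set supports neither claim, as both are false under the all-zero assignment. ∎

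**Lemma 10.** *If the CL $\Gamma$ is not $\varepsilon$-valid, not strictly ess.pos., and not strictly ess.neg., then $\mathrm{ARG}(\Gamma)$ is NP-hard for a fixed claim that is one constraint on at most two variables.*

*Proof.* Let $\psi=C_1\land\dots\land C_m$ be a CNF formula with $m\geq1$. Let $c_0$ be the constant 1, and let $c_1,\dots,c_m$ be fresh variables, the last of which is called $q$. Put
$$\Delta:=\{\,\ell\land(c_{i-1}=c_i)\mid 1\le i\le m,\ \ell\text{ a literal of }C_i\,\}.$$

A consistent $\Phi\subseteq\Delta$ entails $q$ if and only if it contains a formula for every index $i$. Indeed, if it does, then it entails $1=c_1=\dots=c_m$. If index $i$ is missing, take a model of $\Phi$ and reset $c_j$ to 1 for $j<i$ and to 0 for $j\ge i$. The result satisfies $\Phi$ and falsifies $q$.

So $q$ has a support exactly if one can consistently choose a literal from each clause, that is, if $\psi$ is satisfiable. Literals are equalities $x=1$ or $x=0$, so Lemma 4(2) supplies definitions of the members of $\Delta$. Apply Lemma 9. ∎

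**Lemma 11.** *If the CL $\Gamma$ is neither $\varepsilon$-valid nor Schaefer, then $\mathrm{ARG}(\Gamma)$ is $\Sigma_2^P$-hard for a fixed claim that is one constraint on at most two variables.*

*Proof.* Given $\exists X\forall Y\,\psi(X,Y)$, take a fresh variable $q$ and put
$$\Delta:=\{\,x,\neg x\mid x\in X\,\}\cup\{\psi\to q\}.$$

If an assignment $\sigma$ of $X$ satisfies $\forall Y\psi$, then its literals together with $\psi\to q$ form a support for $q$. Conversely, let $\Phi$ be a support for $q$, and let $\sigma$ be the restriction to $X$ of a model of $\Phi$. If $\psi(\sigma,\tau)$ were false for some assignment $\tau$ of $Y$, then $\sigma$, $\tau$, and $q=0$ would satisfy $\Phi$, contradicting $\Phi\models q$. Hence $\sigma$ satisfies $\forall Y\psi$.

Lemma 5 supplies definitions of the members of $\Delta$. Apply Lemma 9. ∎

**Lemma 12.** *If the CL $\Gamma$ is strictly ess.pos. or strictly ess.neg., then $\text{p-ARG}(\Gamma,|\alpha|)\in\mathrm W[1]$.*

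*Proof.* By exchanging 0 and 1, we may assume that $\Gamma$ is strictly ess.pos. Let $r\geq1$ bound the arities in $\Gamma$, and put $d:=r+1$. Call a formula *simple* if it is a conjunction of negative literals and of positive clauses with at most $r$ literals. We write all $\Gamma$-formulas in this form.

**Claim 13.** *Consistency of a set $\Psi$ of simple formulas can be tested in polynomial time. If $\Psi$ is inconsistent, it has an inconsistent subset of size at most $d$.*

*Proof of Claim 13.* Set a variable to 0 if it occurs as a negative literal in $\Psi$, and to 1 otherwise. Either this assignment satisfies $\Psi$, or it falsifies a positive clause. In the latter case, take a formula containing that clause and, for each variable of the clause, a formula containing its negation. These at most $d$ formulas are inconsistent. ◁

Let $(\Delta,\alpha)$ be an instance, and let $C_1,\dots,C_k$ be the distinct clauses of $\alpha$, including unit clauses. Then $k\le3^{|\mathrm{Vars}(\alpha)|}$. Introduce a variable $u_{i,S}$ for each $i\le k$ and each $S\subseteq\Delta$ with $|S|\le d$ and $S\models C_i$. Let $\vartheta$ be the CNF formula over all these variables with the following clauses:

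- $\neg u_{i,S}\lor\neg u_{i,S'}$ whenever $S\ne S'$;
- $\neg u_{i_1,S_1}\lor\dots\lor\neg u_{i_e,S_e}$ whenever $e\le d$ and $S_1\cup\dots\cup S_e$ is inconsistent.

Each clause has at most $d$ literals. Since $d$ is constant and each $\neg C_i$ is simple, Claim 13 lets us compute $\vartheta$ in polynomial time. By Proposition 2(3), it remains to show that $\alpha$ has a support if and only if $\vartheta$ has a model of weight $k$.

Let $\Phi$ be a support. Claim 13, applied to $\Phi\cup\{\neg C_i\}$, gives $S_i\subseteq\Phi$ with $|S_i|\le d$ and $S_i\models C_i$. Setting exactly the $k$ variables $u_{i,S_i}$ to 1 satisfies $\vartheta$, because $\Phi$ is consistent.

Conversely, consider a model of $\vartheta$ of weight $k$. By the clauses of the first kind, it makes exactly one variable $u_{i,S_i}$ true for each $i$. The set $\Phi:=S_1\cup\dots\cup S_k$ entails $\alpha$. If it were inconsistent, then by Claim 13 at most $d$ of the sets $S_i$ would already have an inconsistent union. This would violate a clause of the second kind. So $\Phi$ is a support. ∎

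This completes the proof of Theorem 8. One more use of Lemma 9 shows that the W[1] bound is tight outside the tractable case.

**Corollary 14.** *If the CL $\Gamma$ is strictly ess.pos. or strictly ess.neg., and is not $\varepsilon$-valid, then $\text{p-ARG}(\Gamma,|\alpha|)$ is* W[1]*-complete.*

*Proof.* Membership is Lemma 12. For hardness, let $(V,E)$ be a graph without loops and let $k\ge1$. Let $\Delta$ consist of the formulas
$$\delta_{i,v}:=q_i\land x_{i,v}\land\bigwedge_{j\ne i}\ \bigwedge_{w\in V,\ vw\notin E}\neg x_{j,w}\qquad(1\le i\le k,\ v\in V),$$
where $j$ ranges over $1,\dots,k$. A consistent subset of $\Delta$ entails $q_1\land\dots\land q_k$ exactly if it contains some $\delta_{i,v_i}$ for each $i$. The formulas $\delta_{1,v_1},\dots,\delta_{k,v_k}$ are jointly consistent exactly if $v_1,\dots,v_k$ are pairwise adjacent. So a support exists if and only if the graph has a clique of size $k$.

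By Lemma 6(1), literals have the definitions $x\equiv B(0,x)$ and $\neg x\equiv B(x,1)$. Lemma 9 now gives an fpt-reduction from the clique problem. ∎

## 4 Conclusion and Outlook

The claim-size classification of ARG can be proved without locating a language in the lattice of co-clones. With constants available, prime implicates supply the gadgets for the knowledge-base, and the claim is a single constraint. The formula $B$ then removes the constants. Together with Corollary 14, this shows that for every CL the problem is in FPT or complete for one of W[1], para-NP, para-coNP, and para-$\Sigma_2^P$.

We have not treated the verification and relevance problems, or the other parameters, that are also studied in [16]. Minimality of the support matters for verification and relevance. It would be interesting to know whether the same treatment of constants shortens their classifications as well.

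## References

[1] P. Besnard and A. Hunter. A logic-based theory of deductive arguments. *Artif. Intell.* 128, 2001.

[2] M. Bodirsky. Graph homomorphisms and universal algebra. arXiv:2602.14243, 2026.

[3] E. Böhler, E. Hemaspaandra, S. Reith, and H. Vollmer. Equivalence and isomorphism for Boolean constraint satisfaction. *CSL*, 2002. arXiv:cs/0202036.

[4] A. Bulatov, P. Jeavons, and A. Krokhin. Classifying the complexity of constraints using finite algebras. *SIAM J. Comput.* 34, 2005.

[5] H. Chen. Logic Column 17: A rendezvous of logic, complexity, and algebra. arXiv:cs/0611018, 2006.

[6] S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.

[7] N. Creignou, U. Egly, and J. Schmidt. Complexity classifications for logic-based argumentation. *ACM Trans. Comput. Log.* 15, 2014. arXiv:1304.5388.

[8] N. Creignou and J.-J. Hébrard. On generating all solutions of generalized satisfiability problems. *RAIRO Theor. Inform. Appl.* 31, 1997.

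[9] N. Creignou, S. Khanna, and M. Sudan. *Complexity Classifications of Boolean Constraint Satisfaction Problems.* SIAM, 2001.

[10] R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity.* Springer, 2013.

[11] M. Dyer, L. A. Goldberg, M. Jalsenius, and D. Richerby. The complexity of approximating bounded-degree Boolean #CSP. arXiv:0907.2663.

[12] T. Eiter and G. Gottlob. The complexity of logic-based abduction. *J. ACM* 42, 1995.

[13] J. Flum and M. Grohe. Describing parameterized complexity classes. *Inf. Comput.* 187, 2003.

[14] P. Jeavons, D. Cohen, and M. Gyssens. How to determine the expressive power of constraints. *Constraints* 4, 1999.

[15] Y. Mahmood, A. Meier, and J. Schmidt. Parameterised complexity of abduction in Schaefer's framework. *LFCS*, 2020.

[16] Y. Mahmood, A. Meier, and J. Schmidt. Parameterized complexity of logic-based argumentation in Schaefer's framework. arXiv:2102.11782; *AAAI*, 2021, 6426–6434. Journal version: *ACM Trans. Comput. Log.* 24(3), 2023.

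[17] G. Nordh and B. Zanuttini. What makes propositional abduction tractable. *Artif. Intell.* 172, 2008.

[18] S. Parsons, M. Wooldridge, and L. Amgoud. Properties and complexity of some formal inter-agent dialogues. *J. Log. Comput.* 13, 2003.

[19] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978, 216–226.

[20] J. Schmidt, M. Maizia, V. Lagerkvist, and J. K. Fichte. Representative sets in propositional abduction. arXiv:2607.21183, 2026.

[21] H. Schnoor and I. Schnoor. Partial polymorphisms and constraint satisfaction problems. In *Complexity of Constraints*, LNCS 5250, 2008.

[22] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.
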